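# Carnot groups of rank two with integrable sub-Riemannian geodesic flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the Carnot groups of rank 2, of any step and with any inner product on the first layer, whose geodesic flow is analytically integrable. In every dimension $n\ge5$ there are exactly two. One is the jet group $J_n$. The other, $K_n$, comes from a truncated twisted loop algebra of $\mathfrak{so}(3)$, and its normal geodesics solve stationary equations of the mKdV hierarchy.

On these groups we give explicit polynomial integrals and commuting differential operators. On all other Carnot groups of rank 2 the flow is not integrable, even in the noncommutative sense, by integrals meromorphic near a zero covector.

The obstruction passes to manifolds. In particular, a generic germ of a rank 2 distribution in dimension at least 7 carries no metric whose flow is integrable by integrals polynomial in the momenta.

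## 1. Introduction

Let $G$ be a Carnot group of rank 2 and dimension $n$, with Lie algebra $L$ and orthonormal generators $X_1,X_2$. Put $h_i(\lambda)=\langle\lambda,X_i\rangle$ and $H=\frac12(h_1^2+h_2^2)$. We ask which groups $G$ are integrable. The question can be made precise in three ways.

*(1) Hamiltonian statement.* Let $\sigma$ be the symplectic form on $T^*G$. Call functions $F_1,\dots,F_k$ a *complete system* for $H$ if
$$\{H,F_i\}=0,\qquad \Omega:=dF_1\wedge\dots\wedge dF_k\not\equiv0,\qquad \sigma\wedge\Omega\equiv0. \tag{1}$$
The last condition says that the regular common level sets are isotropic. Both Liouville integrability and noncommutative integrability [13] provide such a system. When is there one that is analytic, or meromorphic, near the zero covector at the identity?

*(2) Reduced statement.* The vertical part of $\vec H$ preserves the cylinder $C=\{H=1/2\}\subset L^*$ and the co-adjoint orbits $O_\lambda$. Call a finite family of its integrals on $C$ *complete* if, for $\lambda$ in a nonempty open subset of $C$, the common kernel of their differentials in $T_\lambda C\cap T_\lambda O_\lambda$ is isotropic. When is there a complete family that is analytic on $C$?

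*(3) Operator statement.* Call the sub-Laplacian $X_1^2+X_2^2$ *integrable* if it commutes with $n$ pairwise commuting differential operators that have smooth coefficients and functionally independent principal symbols. When is it integrable?

We prove that the three questions have the same answer: **exactly when $G$ is one of the groups $J_n$, $K_n$** defined in Sec. 2 (Theorem 4). Their growth vectors are
$$(2,3,4,\dots,n)\qquad\text{and}\qquad(2,3,5,6,8,9,11,12,\dots,n).$$

The following was known.

- Sachkov [1] found numerical evidence of chaos on the free $(2,3,5,8)$ group and conjectured non-integrability. Further Poincaré sections and some integrable special cases are given in [4]. The first non-integrable Carnot group, of rank 3, appeared in [5].
- Lokutsievskiy and Sachkov [2] proved Liouville non-integrability for free Carnot groups of step at least 4 by splitting of separatrices. They also gave formulas for geodesics on a $(2,3,5,6)$ group.
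- Kruglikov, Vollmer and Lukes-Gerakopoulos [3] studied rank 2 structures in dimensions up to 8. They showed integrability up to dimension 5 and for $K_6$. For several other structures they excluded, by computer, a final integral of low degree.
- The groups $J_n$ are integrable [6, 7]. A sufficient condition for integrability of metabelian groups is given in [8].

No novelty is claimed for the integrability of $J_n$, or of $K_n$ in the dimensions studied in [3]. The main new point is that the two series exhaust all integrable cases, in every step.

Several tools are borrowed. The loop algebra of Sec. 2 is the algebra $\mathfrak n_1^+$ of Millionshchikov [9]. The integrals of Sec. 3 are spectral invariants of the usual Adler–Kostant–Symes type [14]. Lemma 2 is a form of Ziglin's lemma [11]. The proof of Proposition 3 uses Poincaré's argument on secular terms, applied along complex contours as in Ziglin's work.

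Sec. 2 introduces the two series and characterises $K_n$ by Serre relations. Sec. 3 constructs the integrals. Sec. 4 derives from integrability an identity in the symmetric algebra of $L_{\mathbb C}$, and solves it. Sec. 5 contains the result for manifolds and the classification. Sec. 6 lists open questions.

## 2. Two series of Carnot algebras

### 2.1. Carnot algebras and their quotients

A Carnot algebra is a finite-dimensional graded Lie algebra $L=L_1\oplus L_2\oplus\cdots$ generated by $L_1$, together with an inner product on $L_1$. Its rank is $\dim L_1$. Isomorphisms are required to be graded and isometric on $L_1$. A *Carnot quotient* is a quotient by a graded ideal $I$, with the inner product of $(I\cap L_1)^\perp$.

We use exponential coordinates on the simply connected group $G$, so polynomial and rational functions on $T^*G$ are well defined.

### 2.2. The algebras $\mathfrak j_n$ and $\mathfrak k_n$

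The algebra $\mathfrak j_n$ has a basis $X_1,\dots,X_n$ whose nonzero brackets are $[X_1,X_j]=X_{j+1}$, $2\le j<n$. The generators $X_1,X_2$ are orthonormal.

Let $R_1,R_2,R_3$ be a basis of $\mathfrak{so}(3)$ with $[R_1,R_2]=R_3$ and cyclically. Let $\mathfrak n\subset\mathfrak{so}(3)[\tau]$ be the span of
$$Z_{3j-2}=\tau^{2j-1}R_1,\qquad Z_{3j-1}=\tau^{2j-1}R_2,\qquad Z_{3j}=\tau^{2j}R_3,\qquad j\ge1 .$$
It is a Lie algebra, graded by the powers of $\tau$ and generated by $Z_1,Z_2$, which we declare orthonormal. Put
$$\mathfrak k_n=\mathfrak n/\operatorname{span}(Z_i\mid i>n).$$

Denote the corresponding groups by $J_n$ and $K_n$, $n\ge2$. For $n=2,3,4$ they coincide, and are the plane, the Heisenberg group and the Engel group. For $n\ge5$ their growth vectors differ. The group $K_5$ is the Cartan group.

### 2.3. Serre relations

For a Carnot algebra of rank 2 consider the null vectors
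$$X=X_1+iX_2,\qquad Y=X_1-iX_2\qquad\text{in }L_{\mathbb C}.$$

We use the Serre presentation of the positive part of the affine algebra $A_1^{(1)}$ [10, Theorems 7.4 and 9.11]. In the principal grading it reads as follows. If $E_\pm$ are opposite root vectors of $\mathfrak{sl}_2(\mathbb C)$, then the subalgebra of $\mathfrak{sl}_2(\mathbb C)[\tau]$ generated by $e=\tau E_+$ and $f=\tau E_-$ has the defining relations
$$(\operatorname{ad}e)^3f=(\operatorname{ad}f)^3e=0 .$$
Taking $E_\pm=R_1\pm iR_2$, we get a presentation of $\mathfrak n_{\mathbb C}$.

**Proposition 1.** *If $(\operatorname{ad}X)^3Y=0$, then $L\cong\mathfrak k_n$.*

*Proof.* Conjugation gives $(\operatorname{ad}Y)^3X=0$. Hence there is a homomorphism $\mathfrak n_{\mathbb C}\to L_{\mathbb C}$ with $Z_1\mapsto X_1$ and $Z_2\mapsto X_2$. It restricts to a graded surjection $\mathfrak n\to L$. Let $I$ be its kernel, and let $k$ be the lowest degree with $I_k\ne0$.

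Every nonzero $v\in\mathfrak n_k$ satisfies $[\mathfrak n_1,v]=\mathfrak n_{k+1}$. So $I$ contains all layers of degree greater than $k$. Either $I_k=\mathfrak n_k$, or $k$ is odd and $I_k$ is a line. In the second case a rotation about $R_3$, which is an isometric automorphism of $\mathfrak n$, takes this line to $\mathbb R\tau^kR_2$. In both cases we obtain $I=\operatorname{span}(Z_i\mid i>n)$. ∎

In the notation of [1], the hypothesis of Proposition 1 reads $X_6=X_8$, $X_7=0$.

## 3. Integrals on the groups $J_n$ and $K_n$

For $\xi\in L$ let $h_\xi$ and $g_\xi$ be the Hamiltonians of the left-invariant and right-invariant fields equal to $\xi$ at the identity. Then
$$\{h_\xi,h_\eta\}=h_{[\xi,\eta]},\qquad\{g_\xi,g_\eta\}=-g_{[\xi,\eta]},\qquad\{h_\xi,g_\eta\}=0 .$$
We identify left-invariant functions on $T^*G$ with functions on $L^*$, and put $B_\lambda(\xi,\eta)=\langle\lambda,[\xi,\eta]\rangle$.

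### 3.1. Generating function

Let $L=\mathfrak k_n$, $n\ge3$, and $m=\lfloor n/3\rfloor$. Denote by $a_j,b_j,c_j$ the Hamiltonians of $Z_{3j-2},Z_{3j-1},Z_{3j}$; they are zero when the index of $Z$ exceeds $n$. Put $a(s)=\sum_j a_js^{j-1}$, define $b(s)$ and $c(s)$ in the same way, and let
$$Q(s)=a(s)^2+b(s)^2+s\,c(s)^2,\qquad Q(0)=2H .$$
Let $\widehat Q(s)$ be the same expression in the enveloping algebra $U(L)$.

**Lemma 1.** *For all $s,r$ we have $\{Q(s),Q(r)\}=0$ and $[\widehat Q(s),\widehat Q(r)]=0$.*

*Proof.* Write $a,b,c$ for the values at $s$, and $a',b',c'$ for those at $r$. The relations
$$\{a_i,b_j\}=c_{i+j-1},\qquad\{b_i,c_j\}=a_{i+j},\qquad\{c_i,a_j\}=b_{i+j}$$
give
$$\{a,b'\}=\frac{sc-rc'}{s-r},\qquad\{b,c'\}=\frac{a-a'}{s-r},\qquad\{c,a'\}=\frac{b-b'}{s-r}. \tag{2}$$
Therefore
$$\tfrac{s-r}4\{Q(s),Q(r)\}=(ab'-ba')(sc-rc')+(rbc'-scb')(a-a')+(sca'-rac')(b-b')=0 .$$

It follows that $D=[\widehat Q(s),\widehat Q(r)]$ has order at most 2. The anti-automorphism of $U(L)$ equal to $-1$ on $L$ fixes $\widehat Q$, so it changes the sign of $D$. It acts on symmetrised monomials of degree $j$ by $(-1)^j$. Hence $D\in L$.

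The rotations by $\pi$ about $R_1$ and about $R_2$ induce automorphisms of $L$. They fix $\widehat Q$ and have no common nonzero fixed vector in $L$. Thus $D=0$. ∎

### 3.2. Algebra of integrals

**Theorem 1.** *Let $G=J_n$ or $K_n$, $n\ge3$. Then $\vec H$ has $n$ independent polynomial integrals in involution, its vertical part has a complete family of polynomial integrals on $C$, and the sub-Laplacian is integrable.*

*Proof.* For $J_n$ take $H$ and $g_{X_2},\dots,g_{X_n}$. They commute, and they are independent already on the fibre over the identity. The corresponding operators commute as well. The co-adjoint orbits have dimension at most 2, so generically $\dim(T_\lambda C\cap T_\lambda O_\lambda)\le1$, and the empty family is complete on $C$.

For $K_n$ let $\mathcal A$ consist of the coefficients of $Q(s)$, together with the central function $b_{m+1}$ if $n=3m+2$. This is a commuting family of $n-m$ homogeneous polynomials.

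To see that they are independent, take a point where $b=0$, the polynomials $a$ and $c$ have the largest allowed degrees, and $a$ is coprime to $sc$. There
$$\delta Q=2(a\,\delta a+sc\,\delta c).$$
If $\delta Q=0$, then $(\delta a,\delta c)=f\cdot(sc,-a)$ for a polynomial $f$. For $n=3m$ we have $\deg\delta a<m=\deg(sc)$. Otherwise $\deg\delta c<m=\deg a$. In both cases $f=0$.

The number of variables in $(\delta a,\delta c)$ equals the number of coefficients of $Q$, so these coefficients are independent. Their differentials at this point do not involve $\delta b$, so $b_{m+1}$ is independent of them when $n=3m+2$.

Thus for generic $\lambda$ the differentials of $\mathcal A$ span a $B_\lambda$-isotropic subspace $W\subset L$ of dimension $n-m$. This gives $\operatorname{rank}B_\lambda\le2m$. On the other hand, $\{a_i,a_j\}=\{b_i,b_j\}=0$, and the matrix $(\{a_i,b_j\})_{i,j\le m}$ has determinant $\pm c_m^m$. So generically $\operatorname{rank}B_\lambda=2m$, and $W$ is maximal isotropic. By homogeneity this holds on an open subset of $C$. Hence $\mathcal A$ is complete on $C$.

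Now take both the left-invariant and the right-invariant copies of $\mathcal A$ on $T^*G$. They all commute. At a generic covector $\lambda$ over the identity, their Hamiltonian vectors span
$$\{\vec h_\xi\mid\xi\in W\}+\{\vec g_\eta\mid\eta\in W\}.$$
If $\vec h_\xi=\vec g_\eta$, then projection to $G$ gives $\xi=\eta$, and evaluation on left-invariant Hamiltonians gives $\xi\in\ker B_\lambda$. So the span has dimension at least $2(n-m)-(n-2m)=n$, and we can select $n$ independent functions.

By Lemma 1, these functions are the principal symbols of left-invariant and right-invariant operators that commute with each other and with $\widehat Q(0)=X_1^2+X_2^2$. ∎

### 3.3. Planar projections of geodesics

Let $\partial=d/dt$, and let $\mathcal R=\partial^2+\kappa\,\partial^{-1}\kappa\,\partial$. Define the differential polynomials
$$S_0=\kappa,\qquad S_1=\ddot\kappa+\tfrac12\kappa^3,\qquad S_{j+1}=\mathcal RS_j .$$
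The expressions $\partial S_j$ are the right-hand sides of the focusing mKdV hierarchy; see [15] for its action on plane curves.

**Proposition 2.** *The curvature $\kappa$ of the planar projection of an arclength-parametrised normal geodesic on $K_n$ satisfies $S_m+k_1S_{m-1}+\dots+k_mS_0=0$ for some constants $k_j$.*

*Proof.* By (2), along the flow
$$\dot a=-b_1c,\qquad\dot b=a_1c,\qquad s\dot c=b_1a-a_1b .$$
Since $(a_1,b_1)$ is the unit tangent, $\kappa=c_1$. The functions $u=a_1a+b_1b$ and $v=a_1b-b_1a$ satisfy $\dot u=\kappa v$, $\dot v=c-\kappa u$ and $v=-s\dot c$. Hence
$$c=-s\ddot c+\kappa u,\qquad\dot u=-s\kappa\dot c .$$
Comparing coefficients gives $c_{j+1}=-\mathcal Rc_j+\mathrm{const}\cdot\kappa$. It remains to use $c_{m+1}=0$. ∎

For $m=1$ this is the equation of Euler's elasticae.

## 4. Obstruction to rational integrability

From now on integrals may be complex-valued.

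### 4.1. Lowest-order terms of integrals

Let $\mathbb K=\mathbb C(y_1,\dots,y_N)$, and let $d$ be the differential in the variables $y$.

**Lemma 2.** *Let $F_1,\dots,F_k\in\mathbb K((\varepsilon))$ satisfy $\Omega=dF_1\wedge\dots\wedge dF_k\neq0$. Then there are $k$ polynomials in the $F_i$, with coefficients in $\mathbb C[\varepsilon,\varepsilon^{-1}]$, that lie in $\mathbb K[[\varepsilon]]$ and have independent constant terms. Passing to them multiplies $\Omega$ by an element of $\mathbb K((\varepsilon))$.*

*Proof.* After multiplying by powers of $\varepsilon$, we may assume $F_i\in\mathbb K[[\varepsilon]]$. Let $\nu\ge0$ be the order of $\Omega$ in $\varepsilon$.

If $\nu>0$, the constant terms $F_i^0$ are functionally dependent, hence algebraically dependent. Take a relation $\Theta(F^0)=0$ of least degree, and an index $j$ with $\partial_j\Theta\not\equiv0$. By minimality, $\partial_j\Theta(F^0)\ne0$.

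Replace $F_j$ by $\Theta(F)/\varepsilon\in\mathbb K[[\varepsilon]]$. This multiplies $\Omega$ by $\partial_j\Theta(F)/\varepsilon$, and so lowers $\nu$ by one. After $\nu$ steps we are done. ∎

**Corollary 1.** *Let $y$ be canonical coordinates. If $H_0+\varepsilon H_1+\dots\in\mathbb K[[\varepsilon]]$ has a complete system in $\mathbb K((\varepsilon))$, then $H_0$ has a complete system in $\mathbb K$.*

*Proof.* The replacement in Lemma 2 preserves conditions (1). Make it, and then put $\varepsilon=0$. ∎

### 4.2. The flow near complex null geodesics

Let $L$ have rank 2. Consider the ideal and the vectors
$$A=\mathbb CY\oplus[L,L]_{\mathbb C},\qquad e_k=(\operatorname{ad}X)^kY\in A .$$
Let $d$ be the largest index with $e_d\neq0$. The vector $e_k$ lies in layer $k+1$, so $e_0,\dots,e_d$ are independent. Let $V$ be their span, and let $\eta^0,\dots,\eta^d$ be the dual basis of $V^*$.

Regard elements of $A$ as linear functions on $A^*$. Define three exterior forms on $V$ with coefficients in the polynomial ring $S(A)$:
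$$\omega=\sum_{j<k}[e_j,e_k]\,\eta^j\wedge\eta^k,\qquad\alpha=\sum_ke_{k+1}\,\eta^k,\qquad\beta=\sum_k(k-1)\,e_k\,\eta^k .$$

**Proposition 3.** *If $d\ge3$ and $H$ has a complete system of rational integrals on $T^*G$, then*
$$\omega\wedge\alpha\wedge\beta=0. \tag{3}$$

*Proof.* Conditions (1) are rational identities, so they also hold on the complexification $T^*G_{\mathbb C}$.

*Step 1: coordinates.* The map $(q,z)\mapsto q\exp(zX)$ is a polynomial isomorphism $\exp A\times\mathbb C\to G_{\mathbb C}$. In these coordinates the left-invariant fields are
$$X=\partial_z,\qquad Y=\sum_k\frac{z^k}{k!}\,e_k,$$
where the $e_k$ are left-invariant fields on $\exp A$.

Let $\zeta$ be the momentum conjugate to $z$. Let $\mu\in T^*\exp A$, and let $p_k(\mu)$ be the Hamiltonian of $e_k$. Then $\sigma=d\zeta\wedge dz+\sigma_0$, and
$$E:=2H=h_Xh_Y=\zeta\,P(z,\mu),\qquad P=\sum_{k=0}^dp_k(\mu)\frac{z^k}{k!}.$$

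We use $(z,\mu,E)$ as birational coordinates. Along the flow of $E$ we have $\dot z=P$, and $\dot\varphi=(E/P)\{P,\varphi\}$ for functions $\varphi(\mu)$. So $F(z,\mu,E)$ is an integral exactly when
$$\partial_zF=E\,\{1/P,F\}, \tag{4}$$
where the bracket is taken in $\mu$.

*Step 2: expansion in the energy.* Adjoin $E$ to the complete system and discard dependent functions. This can only shrink the generic common kernel, so we get a complete system $E,F_1,\dots,F_k$. With differentials taken at fixed $E$, this means that $\Omega=dF_1\wedge\dots\wedge dF_k\ne0$ and
$$\big(\sigma_0+E\,d(1/P)\wedge dz\big)\wedge\Omega=0. \tag{5}$$

Apply Lemma 2 with $\varepsilon=E$ and $\mathbb K=\mathbb C(z,\mu)$. This preserves (4) and (5). So we may assume that
$$F_i=F_i^0+EF_i^1+\cdots$$
with independent $F_i^0$. By (4), the $F_i^0$ depend only on $\mu$, and
$$\partial_zF_i^1=\{1/P,F_i^0\}. \tag{6}$$
By (5), the common kernel of the $dF_i^0$ is $\sigma_0$-isotropic at generic points.

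*Step 3: the periods commute.* The map $\mu\mapsto P(\cdot,\mu)$ is onto the space of polynomials of degree at most $d$. So for generic $\mu_0$ the polynomial $P(\cdot,\mu_0)$ has $d$ simple roots. Let $\Gamma_j$ be a small circle around the $j$-th root, avoiding the poles of the rational functions $F_i^1(\cdot,\mu_0)$. For $\mu$ near $\mu_0$ put
$$T_j(\mu)=\oint_{\Gamma_j}\frac{dz}{P(z,\mu)} .$$
Integration of (6) over $\Gamma_j$ gives $\{T_j,F_i^0\}(\mu_0)=0$. Thus all the vectors $\vec T_j(\mu_0)$ lie in one isotropic subspace, and
$$\{T_j,T_l\}(\mu_0)=0 .$$

The $T_j$ are functions of $p_0,\dots,p_d$. Put $v_j=\sum_k(\partial T_j/\partial p_k)\,e_k\in V$, and let $\lambda\in A^*$ be the left trivialisation of $\mu_0$. The last equality says that the form $\omega(\lambda)$ vanishes on $\operatorname{span}(v_1,\dots,v_d)$.

*Step 4: the span of the $v_j$.* Identify $\sum u_k\eta^k\in V^*$ with the polynomial $U=\sum u_kz^k/k!$. Then
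$$\langle U,v_j\rangle=-\oint_{\Gamma_j}\frac{U\,dz}{P^2},\qquad\alpha(\lambda)=P',\qquad\beta(\lambda)=zP'-P .$$

Suppose that $U$ annihilates all $v_j$. Then $U/P^2$ has no residues, so it has a primitive $\ell/P$ that vanishes at infinity, with $\ell$ a polynomial. Since $U/P^2=O(z^{-d})$, we have $\ell/P=O(z^{1-d})$, that is, $\deg\ell\le1$. Hence
$$U=\ell'P-\ell P'\in\operatorname{span}(P',\,zP'-P).$$

Consequently $\operatorname{span}(v_j)\supset\ker\alpha(\lambda)\cap\ker\beta(\lambda)$, and $\omega(\lambda)$ vanishes on this intersection. This is (3) at generic $\lambda$, and therefore identically. ∎

### 4.3. Solution of the identity

**Proposition 4.** *If $d\ge3$ and (3) holds, then $L\cong\mathfrak j_n$.*

*Proof.* Extend $e_0,\dots,e_d$ to a graded basis of $A$, and use it as the set of variables of $S(A)$. Separate the terms containing $\eta^0$:
$$\omega=\eta^0\wedge\gamma+\omega',\qquad\alpha=e_1\eta^0+\alpha',\qquad\beta=-e_0\eta^0+\beta' .$$
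Here $\gamma=\sum_{k\ge1}\gamma_k\eta^k$ with $\gamma_k=[Y,e_k]$. The $\eta^0$-part of (3) is
$$\gamma\wedge\alpha'\wedge\beta'+e_1\,\omega'\wedge\beta'+e_0\,\omega'\wedge\alpha'=0 .$$

The form $\beta'$ has no $\eta^1$-term. So all coefficients of $\gamma,\omega',\alpha',\beta'$ lie in layers $\ge3$, and do not involve the variables $e_0,e_1$. Therefore
$$\omega'\wedge\alpha'=0,\qquad\omega'\wedge\beta'=0,\qquad\gamma\wedge\alpha'\wedge\beta'=0. \tag{7}$$

The coefficients of $\eta^1\wedge\eta^2$ and $\eta^{d-1}\wedge\eta^d$ in $\alpha'\wedge\beta'$ are $e_2^2$ and $(d-1)e_d^2$. In particular $\alpha'\wedge\beta'\neq0$. By (7), there are rational functions $\rho,u,v$ with
$$\omega'=\rho\,\alpha'\wedge\beta',\qquad\gamma=u\alpha'+v\beta' .$$

The first equality implies
$$(d-1)\,e_d^2\,[e_1,e_2]=e_2^2\,[e_{d-1},e_d].$$
As $d\ge3$, the variables $e_2$ and $e_d$ are distinct. So $e_2^2$ divides the linear form $[e_1,e_2]$, which must vanish. Hence $\rho=0$, and $e_1,\dots,e_d$ commute pairwise.

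The second equality gives $\gamma_1=ue_2$, $\gamma_2=ue_3+ve_2$ and $\gamma_d=(d-1)ve_d$. Eliminating $u$ and $v$, we get
$$(d-1)\,e_2e_d\,\gamma_2=(d-1)\,e_3e_d\,\gamma_1+e_2^2\,\gamma_d .$$
Thus $e_2$ divides $\gamma_1$, so $u$ is a constant. Also $e_d$ divides $\gamma_d$. But $\gamma_d$ lies in layer $d+2$ and $e_d$ in layer $d+1$, so $\gamma_d=0$ and $v=0$. We conclude that
$$[Y-uX,e_k]=0,\qquad k=1,\dots,d .$$

The span of $X,Y,e_1,\dots,e_d$ is therefore a subalgebra. It contains the generators, so it equals $L_{\mathbb C}$, and $\operatorname{span}(Y-uX,e_1,\dots,e_d)$ is an abelian ideal of codimension one.

The line $\mathbb C(Y-uX)$ is the centraliser of $L_2$ in $(L_1)_{\mathbb C}$, so it is defined over $\mathbb R$. Choose a new orthonormal basis $X_1,X_2$ of $L_1$ with $X_2$ on this line, and put $X_{j+1}=[X_1,X_j]$ for $j\ge2$. This gives the multiplication table of $\mathfrak j_n$. ∎

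Proposition 1 covers the case $d\le2$, and Propositions 3 and 4 cover $d\ge3$. Together they give the following.

**Theorem 2.** *If the Hamiltonian of a rank 2 Carnot group $G$ has a complete system of rational integrals, then $G\cong J_n$ or $G\cong K_n$.*

## 5. Integrability of the normal Hamiltonian field

### 5.1. Nilpotent approximation and lower-dimensional projections

A point of a sub-Riemannian manifold is *regular* if the growth vector is constant near it. Regular points form an open dense set.

**Theorem 3.** *Let $M$ be a smooth sub-Riemannian manifold of any rank, and let $q$ be a regular point. Assume one of the following:*

1. *over a neighbourhood of $q$, the Hamiltonian has a complete system of smooth integrals polynomial in the momenta, with $\Omega\ne0$ at some point of $T_q^*M$;*
2. *the structure is analytic, and the Hamiltonian has a complete system of meromorphic germs at $0\in T_q^*M$.*

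*Then every rank 2 Carnot quotient of the nilpotent approximation $G$ at $q$ is isomorphic to some $J_k$ or $K_k$.*

*Proof.* There are privileged coordinates $x_j$ at $q$, of weights $w_j$, with the following property [12]. The Taylor series of the fields of an orthonormal frame equal the left-invariant generators of $G$ in exponential coordinates, plus terms of higher weighted order.

Let $\psi_j$ be the conjugate momenta, and let $w=\max w_j$. In the Taylor series at the zero covector substitute
$$x_j\mapsto\varepsilon^{w_j}x_j,\qquad\psi_j\mapsto\varepsilon^{w+1-w_j}\psi_j .$$
All exponents are positive. So this substitution embeds formal power series, and their quotients, into $\mathbb C(x,\psi)((\varepsilon))$. It multiplies $\sigma$ by $\varepsilon^{w+1}$, and takes the Hamiltonian to $\varepsilon^{2w}(H_G+O(\varepsilon))$.

The formal expansion of $\Omega$ is nonzero. In case 2 this is clear. In case 1 it holds because the coefficients of $\Omega$ along $T_q^*M$ are polynomials, not all zero. By Corollary 1, $H_G$ has a complete system of rational integrals.

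Now let $G'$ be the quotient of $G$ by a graded ideal $I$. Choose a graded basis adapted to $I$ and orthonormal in the first layer. The exponential coordinates split as $(x',x'')$, and the projection to $G'$ forgets $x''$. Make the symplectic substitution
$$x''_j\mapsto\varepsilon^{-w_j}x''_j,\qquad\psi''_j\mapsto\varepsilon^{w_j}\psi''_j .$$

In the Hamiltonian of a generator, the coefficients of $\psi'$ depend only on $x'$. The coefficient of $\psi''_j$ has weighted degree $w_j-1$, so the corresponding term becomes $O(\varepsilon)$. Thus $H_G$ becomes $H_{G'}(x',\psi')+O(\varepsilon)$. By Corollary 1, $H_{G'}$ has a complete rational system in all the variables.

Fix generic values of $(x'',\psi'')$. The restricted functions are rational integrals on $T^*G'$. The common kernel of their differentials is generically contained in an isotropic subspace, so a maximal independent subfamily is complete. If $G'$ has rank 2, Theorem 2 applies. ∎

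**Corollary 2.** *Let $\Delta$ be a smooth bracket-generating distribution. Suppose that at every point either*

- *$\Delta$ has rank 2 and its growth vector begins with $(2,3,5,7)$ or $(2,3,5,8)$, or*
- *$\Delta$ has rank at least 2 and its growth vector agrees with that of the free Lie algebra up to step 4.*

*Then no smooth metric on $\Delta$ has a complete system of integrals polynomial in the momenta over any open set. In particular, this holds for generic germs of rank 2 distributions in dimension at least 7.*

*Proof.* Given such a system, choose a regular point over which $\Omega\not\equiv0$. In the first case the nilpotent approximation is neither $J_n$ nor $K_n$, because of its growth vector. In the second case it has the free $(2,3,5,8)$ group as a Carnot quotient. Both contradict Theorem 3. The last claim follows because generic germs have the maximal growth vector. ∎

In dimensions $n\le6$ the maximal growth vector of rank 2 is realised by the integrable group $K_n$.

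### 5.2. Integrals of the vertical subsystem

Integrals on the cylinder $C$ are not assumed to be regular at the zero covector, so they need a separate argument.

**Proposition 5.** *Let $G$ have rank 2. If the vertical part of $\vec H$ has a complete family of analytic integrals on $C$, then $H$ has a complete system of polynomial integrals on $T^*G$.*

*Proof.* Take a graded basis $X_i\in L_{w_i}$ with $X_3=[X_1,X_2]$. On $C$ put $h_1=\cos\theta$ and $h_2=\sin\theta$. The vertical field is
$$h_3\,\partial_\theta+\cos\theta\,D_1+\sin\theta\,D_2,\qquad D_j=\sum_{i\ge3}\{h_j,h_i\}\frac{\partial}{\partial h_i}.$$
Give $h_i$, $i\ge3$, the weight $w_i-1>0$. The field raises weight by exactly one. So if $\Phi$ is an analytic integral, each weighted homogeneous component $\Psi$ of its Taylor series in $h_3,\dots,h_n$ is an integral.

Split $\Psi$ into a finite sum $\sum\Psi^{(j)}$ according to the ordinary degree in $h_3,\dots,h_n$. Then
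$$h_3\,\partial_\theta\Psi^{(j)}=-(\cos\theta\,D_1+\sin\theta\,D_2)\,\Psi^{(j+1)} .$$
By descending induction and periodicity, every $\Psi^{(j)}$ is a trigonometric polynomial in $\theta$. Hence $\Psi$ is the restriction of a polynomial on $L^*$.

The map $\lambda\mapsto-\lambda$ reverses the flow, so the even and odd parts of $\Psi$ are integrals on $C$. Multiplying their monomials by powers of $2H$, we make each part homogeneous without changing it on $C$. Each part is then an integral on all of $L^*$.

Let $H,\Psi_1,\dots,\Psi_r$ be a maximal independent family of homogeneous polynomial integrals on $L^*$. Summing the Taylor series gives
$$d\Phi\wedge d\Psi_1\wedge\dots\wedge d\Psi_r=0$$
on $C$ near the circle $h_3=\dots=h_n=0$, and hence on all of $C$ by analyticity. By homogeneity, $\Psi_1,\dots,\Psi_r$ are independent on an open dense subset of $C$. So they form a complete family on $C$. Thus the common kernel of $dH,d\Psi_1,\dots,d\Psi_r$ in $T_\lambda O_\lambda$ is isotropic on an open cone in $L^*$.

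Finally, add the right-invariant Hamiltonians $g_{X_i}$. The common kernel of their differentials consists of the vectors $\vec h_\xi$. It projects onto $T_\lambda O_\lambda$, and $\sigma$ restricts on it to the pull-back of the symplectic form of the orbit. Hence the enlarged family has isotropic common kernel on an open subset of $T^*G$. A maximal independent subfamily satisfies (1) there, and so everywhere, since it consists of polynomials. ∎

### 5.3. Classification

**Theorem 4.** *For a Carnot group $G$ of rank 2 and dimension $n\ge3$, the following are equivalent:*

- *(a) $G$ is isomorphic to $J_n$ or $K_n$;*
- *(b) $\vec H$ is Liouville integrable on $T^*G$ with polynomial integrals;*
- *(c) $H$ has a complete system of integrals meromorphic near the zero covector at the identity;*
- *(d) the vertical part of $\vec H$ has a complete family of analytic integrals on the cylinder $C$;*
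- *(e) the sub-Laplacian is integrable.*

*Proof.* By Theorem 1, (a) implies (b), (d) and (e). Clearly (b) implies (c), and (d) implies (c) by Proposition 5.

The group $G$ is its own nilpotent approximation at every point. So (c) implies (a) by case 2 of Theorem 3.

Under (e), the principal symbols are $n$ independent integrals in involution, polynomial in the momenta. So (e) implies (a) by case 1 of Theorem 3. ∎

In particular, a final polynomial integral is missing in every degree for the structures where [3] excluded it in low degree. The theorem also shows that the growth vector alone does not decide integrability. Every Carnot group with growth vector $(2,3,4,\dots,n)$ other than $J_n$ is non-integrable in each of the senses (b)–(e).

## 6. Conclusion

The non-integrability results above concern integrals that are analytic, meromorphic, or polynomial in the momenta. They do not exclude arbitrary smooth integrals, and they do not establish positive entropy. Three questions remain open here:

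1. Does the vertical subsystem have a horseshoe on every rank 2 Carnot group outside the two series?
2. What is the cut time on $K_n$, $n\ge6$, for the geodesics of Proposition 2?
3. Which rank 2 sub-Riemannian manifolds with nilpotent approximation $K_n$ are integrable?
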